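# On Correctness of the Recovery Algorithm for Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graphs (CGs) that describe the same conditional independence structure form a class with a distinguished member, the largest CG. Studený's recovery algorithm computes it from the dependency model in two stages: it finds the pattern of the class and then applies three orientation principles. This paper gives a short proof that both stages are correct. Completeness of the principles is reduced to one closure property of a set of nodes attached to the two parents of a complex. The only result quoted without proof is Frydenberg's characterization of Markov equivalence, and the existence of the largest CG is obtained along the way. A separate argument confirms Studený's conjecture that the principles may be restricted to slides and chordless cycles.

## 1 INTRODUCTION

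Markov networks and Bayesian networks are both special cases of *chain graphs* (CGs), in which undirected and directed edges occur together (Lauritzen and Wermuth 1989). Different CGs can describe the same conditional independence structure. Frydenberg (1990) proved that this happens exactly when they share their edges and their complexes. He also proved that each equivalence class contains a *largest CG*, whose arrows are common to all members of the class.

The main new result of (Studený 1996) is an algorithm that recovers the largest CG from the dependency model. Its first stage finds the *pattern*, in which only the arrows of complexes are directed. Its second stage directs further edges by three principles resembling the rules of (Meek 1995) for Bayesian networks. Correctness of the two stages is asserted in Theorems 4.1 and 5.1 of that paper. Only the first is proved there. The proof of the second was deferred to a separate report and the 29-page article (Studený 1997). The conference paper also surveys the results on c-separation from (Studený and Bouckaert 1998), which are neither used nor reproved here.

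Later work approached the largest CG in other ways. Volf and Studený (1999) characterized it by means of protected arrows. Roverato (2005) and Studený, Roverato and Štěpánová (2009) reach it by merging components. These methods start from a member of the equivalence class, whereas the pattern need not even be a CG. Faster procedures for finding the pattern appear in (Ma, Xie and Geng 2008) and (Javidian, Valtorta and Jamshidi 2020), and the latter paper refers to (Studený 1997) for the second stage. Meek and Sadeghi (2026) treat a wider class of graphs by a different algorithm. The proof in (Studený 1997) is thus the only one known to me that the three principles suffice. I did not have its text at hand for a step-by-step comparison, and I claim no novelty for the routine verification that the principles are sound.

The proof of the second stage given here has two ingredients. First, the principles are sound for *every* member of the class. This reduces the problem to showing that no arrow of a complex lies on a directed cycle of the final graph, so the arrows added by the algorithm need no analysis of their own. Second, all complexes with the same two parents $a,b$ are treated at once. They determine a set of nodes that contains their regions, does not contain $a$ or $b$, and cannot be left by a descending route. The last property follows directly from the three principles. The proof of the first stage is shortened too: all degrees of complexes are handled together, and c-separation is not needed.

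Section 2 fixes the terminology. Sections 3 and 4 describe the two stages and state the theorems, and Section 5 comments on the method. The proofs are in the Appendix. Its first two parts form the complete proof of correctness, and its third part is a supplement on the conjecture.

## 2 BASIC CONCEPTS

### 2.1 GRAPHS

All graphs have the same finite set of nodes $N$. In a *hybrid graph*, two distinct nodes are joined by at most one edge, which is a *line* $u - v$ or an *arrow* $u\to v$. Nodes joined by an edge are *adjacent*. Forgetting all directions gives the *underlying graph*.

A *route* is a sequence $w_1,\dots,w_k$, $k\ge1$, in which consecutive nodes are adjacent. A *path* is a route without repeated nodes. A path or a cycle is *chordless* if only its consecutive nodes are adjacent; in particular, triangles are chordless cycles. A shortest path between two nodes within a given set of nodes is always chordless.

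A route is *descending* if each step is $w_i\to w_{i+1}$ or $w_i - w_{i+1}$. A descending cycle containing an arrow is a *directed cycle*. The set of nodes from which a descending route of $G$ leads to $A\subseteq N$ is denoted by $an_G(A)$. It includes $A$.

A *complex* is a chordless path of the form
$$a\to c_1 - \dots - c_p\leftarrow b,\qquad p\ge1 .$$
Its *parents* are $a$ and $b$, its *region* is $\{c_1,\dots,c_p\}$, and its *degree* is $p$. Its two arrows are called *complex arrows*.

DEFINITION 2.1 A hybrid graph is a *chain graph* if it has a *level function*, that is, a map $h:N\to\mathbb Z$ such that, for adjacent $u$ and $v$, one has $u\to v$ iff $h(u)<h(v)$.

The level sets of $h$ are the blocks of a chain in the usual definition. Given an underlying graph, every map $N\to\mathbb Z$ is a level function of exactly one CG.

### 2.2 DEPENDENCY MODELS

The *moral graph* of a CG arises by joining the two parents of each complex and forgetting all directions. Let $X,Y,Z\subseteq N$ be disjoint, with $X,Y$ nonempty. The *dependency model* $M$ induced by a CG $G$ contains the independence $I_M\langle X,Y|Z\rangle$ if $Z$ meets all paths from $X$ to $Y$ in the moral graph of the subgraph induced on $an_G(X\cup Y\cup Z)$. Otherwise it contains the dependence $D_M\langle X,Y|Z\rangle$.

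Two CGs are *Markov equivalent* if the same probability distributions satisfy their independencies. This notion enters only through the following result of (Frydenberg 1990).

THEOREM 2.1 *CGs $G$ and $K$ are Markov equivalent exactly when their underlying graphs coincide and their complexes coincide.*

DEFINITION 2.2 A member of a Markov equivalence class is its *largest CG* if each of its arrows is an arrow of every member of the class.

There is clearly at most one such graph. Its existence will not be assumed.

## 3 PATTERN RECOVERY

DEFINITION 3.1 The *pattern* $G_0$ of a CG $G$ arises from $G$ by turning all arrows except the complex arrows into lines.

By Theorem 2.1, equivalent CGs have the same pattern. It is computed from two kinds of predicates.

DEFINITION 3.2 For distinct nodes $u,v$, write $D_M\langle u,v|-\rangle$ if $D_M\langle u,v|Z\rangle$ holds for every $Z\subseteq N\setminus\{u,v\}$. For a third node $w$, write $D_M\langle u,v|+w\rangle$ if it holds for every such $Z$ containing $w$.

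PATTERN RECOVERY ALGORITHM The input is the model $M$ induced by an unknown CG $G$.

**(i)** Let $H_0$ be the undirected graph in which $u - v$ iff $D_M\langle u,v|-\rangle$.

**(ii)** In round $l=1,\dots,|N|-2$, a chordless path $w_1,\dots,w_{l+2}$ of $H_{l-1}$ is *accepted* if

- all edges of $w_2,\dots,w_{l+1}$ are lines in $H_{l-1}$,
- neither $w_1\leftarrow w_2$ nor $w_{l+1}\to w_{l+2}$ holds in $H_{l-1}$,
- $D_M\langle w_1,w_{l+2}|+w_2\rangle$ and $D_M\langle w_1,w_{l+2}|+w_{l+1}\rangle$.

The graph $H_l$ arises from $H_{l-1}$ by setting $w_1\to w_2$ and $w_{l+1}\leftarrow w_{l+2}$ for all accepted paths.

The original description lists the round $l=1$ as a separate step. The next statement is Theorem 4.1 of (Studený 1996).

THEOREM 3.1 *The pattern recovery algorithm returns $G_0$.*

## 4 LARGEST CG RECOVERY

A *state* of the second stage is a hybrid graph in which a line $u - v$ may carry a *ban* on the orientation $u\leftarrow v$, on the opposite orientation, or on both. Write
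$$u\Rightarrow v$$
if either $u\to v$, or $u - v$ and the orientation $u\leftarrow v$ is banned. A route $w_1\Rightarrow\dots\Rightarrow w_k$, $k\ge1$, is *feasible*. A feasible route whose first edge is an arrow is a *feasible semislide*.

LARGEST CHAIN GRAPH RECOVERY ALGORITHM Start from $G_0$ with no bans. Apply the following principles as long as one of them changes the state.

*Transitivity principle.* If $w_1,\dots,w_k$ is a feasible semislide, $w_k - z$, and $z$ is adjacent to none of $w_1,\dots,w_{k-1}$, then ban $w_k\leftarrow z$.

*Necessity principle.* If $x - y$ and some feasible route from $y$ to $x$ contains an arrow, then replace $x - y$ by $x\leftarrow y$.

*Doublecycle principle.* Let $r_0,\dots,r_j=x$ and $s_0,\dots,s_m=r_1$ be feasible semislides with $s_0\ne r_0$, and let $x - y - r_0$. Suppose that, for some $0\le n<m$, the node $s_n$ is adjacent to $y$ and none of $s_0,\dots,s_n$ is adjacent to $r_0$. Then replace $x - y$ by $x\leftarrow y$.

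These are Studený's principles, with each of his closed routes (pseudocycles) cut open at the line to be directed. Each step adds a ban or directs a line, so the algorithm stops. The original version gives priority to bans. The next statement allows any order and therefore contains Theorem 5.1 of (Studený 1996).

THEOREM 4.1 *In whatever order the principles are applied, the final graph is the largest CG of the Markov equivalence class of $G$.*

A *feasible slide* is a feasible semislide that is a path and has only one arrow. The *narrow* principles are obtained by the following restrictions:

- in the transitivity principle, the semislide is a slide;
- in the necessity principle, the route and the line form a chordless cycle;
- in the doublecycle principle, both semislides are slides and $r_0,\dots,r_j,y$ form a chordless cycle.

Their completeness is conjectured in Section 6 of (Studený 1996).

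THEOREM 4.2 *Theorem 4.1 remains true for the narrow principles.*

EXAMPLE 4.1 Let $G$ consist of the arrows $e\to a$, $e\to b$, $e\to c$, $a\to c$, $b\to c$, $a\to d$ and $c\to d$. Its only complex is $a\to c\leftarrow b$. The pattern has directed cycles, such as $a\to c - d - a$ and $a\to c - e - a$. Transitivity, applied to $b\to c$, gives $c\Rightarrow d$. Necessity then gives $a\to d$. The doublecycle principle, applied to $a\to c$ and $b\to c$ with $y=e$, gives $e\to c$. The lines $a - e$, $b - e$ and $c - d$ remain. No descending route now leaves $\{c,d\}$, which is the set $S$ in the proof of Lemma 6.4.

## 5 CONCLUSIONS

Three remarks may help to place the proof.

The first is about what is actually needed. Lemma 6.4 uses the necessity principle only for routes beginning with an arrow, and the doublecycle principle only with $n=0$. The algorithm stays correct under these two restrictions. No characterization of largest CGs and no transformation theory of equivalent CGs is used, and Frydenberg's theorem on the existence of the largest CG is a consequence of Theorem 4.1.

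The second is about borrowed ideas. The separating set in Lemma 6.2 is that of the classical pairwise Markov property for a chain (Lauritzen and Wermuth 1989; Frydenberg 1990). Turning a hybrid graph into a CG by removing the directions on its directed cycles, as in the proof of Theorem 4.1, is a known device; see (Frydenberg 1990) and (Andersson, Madigan and Perlman 1997). The last step in the proof of Theorem 4.2 is a merging of components, as in (Roverato 2005). What I believe to be new is the closure argument of Lemma 6.4, its combination with soundness for the whole class, and Theorem 4.2.

The third is about the reading of the conjecture. The chordless cycle in the narrow necessity principle must be allowed to contain two arrows. Consider the graph with arrows $y\to t\leftarrow u$, $y\to v\leftarrow w$, $t\to x\leftarrow v$ and $y\to x$. Its pattern has the single line $x - y$. This line has to be directed, and every cycle through it has two arrows.

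### References

S.A. Andersson, D. Madigan, and M.D. Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25: 505-541.

M. Frydenberg (1990). The chain graph Markov property. *Scand. J. Statist.* 17: 333-353.

M.A. Javidian, M. Valtorta, and P. Jamshidi (2020). Learning LWF chain graphs: an order independent algorithm. arXiv:2005.14037.

S.L. Lauritzen and N. Wermuth (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* 17: 31-57.

Z. Ma, X. Xie, and Z. Geng (2008). Structural learning of chain graphs via decomposition. *J. Mach. Learn. Res.* 9: 2847-2880.

C. Meek (1995). Causal inference and causal explanation with background knowledge. In *Uncertainty in Artificial Intelligence 11*, 403-410, Morgan Kaufmann.

C. Meek and K. Sadeghi (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

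A. Roverato (2005). A unified approach to the characterization of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scand. J. Statist.* 32: 295-312.

M. Studený (1996). On separation criterion and recovery algorithm for chain graphs. In *Uncertainty in Artificial Intelligence 12*, 509-516, Morgan Kaufmann. arXiv:1302.3606.

M. Studený (1997). A recovery algorithm for chain graphs. *Internat. J. Approx. Reason.* 17: 265-293.

M. Studený and R.R. Bouckaert (1998). On chain graph models for description of conditional independence structures. *Ann. Statist.* 26: 1434-1495.

M. Studený, A. Roverato, and Š. Štěpánová (2009). Two operations of merging and splitting components in a chain graph. *Kybernetika* 45: 208-248.

M. Volf and M. Studený (1999). A graphical characterization of the largest chain graphs. *Internat. J. Approx. Reason.* 20: 209-236.

## 6 APPENDIX

### 6.1 THE FIRST STAGE

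**LEMMA 6.1** *(a) In a hybrid graph, a chordless path $w_1,\dots,w_k$, $k\ge3$, with $w_1\to w_2$ and $w_{k-1}\leftarrow w_k$ has a subpath that is a complex.*

*(b) Let $G$ and $K$ be CGs with the same underlying graph. If every complex arrow of $G$ is an arrow of $K$, and every arrow of $K$ is an arrow of $G$, then $G$ and $K$ are Markov equivalent.*

**Proof:** (a) Take the first backward arrow of the path and the last forward arrow before it.

(b) A complex of $G$ keeps its arrows and its lines in $K$. Conversely, the two arrows of a complex $\pi$ of $K$ are arrows of $G$. By (a), some subpath of $\pi$ is a complex of $G$, and hence of $K$. Since $\pi$ has only two arrows in $K$, this subpath is $\pi$. Theorem 2.1 now applies. □

**LEMMA 6.2** *Let $G$ be a CG with level function $h$ and dependency model $M$, and let $u\ne v$.*

*(a) $D_M\langle u,v|-\rangle$ holds iff $u$ and $v$ are adjacent.*

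*(b) If $u,v$ are the parents of a complex whose region contains $w$, then $D_M\langle u,v|+w\rangle$.*

*(c) If $u,v$ are not adjacent and $D_M\langle u,v|+w\rangle$, then $h(w)>\max\{h(u),h(v)\}$.*

**Proof:** An edge between $u$ and $v$ is present in every moral graph used to test $\langle u,v|Z\rangle$. This gives one half of (a). In (b), if $w\in Z$ then the whole complex lies in $an_G(\{u,v\}\cup Z)$, so again the moral graph joins $u$ and $v$.

Now let $u,v$ be nonadjacent, and let $A$ be the set of nodes of level at most $\max\{h(u),h(v)\}$. Then $an_G(A)=A$, and every complex with parents $u,v$ has its region outside $A$. So $u$ and $v$ are not joined in the moral graph on $A$, and $I_M\langle u,v|A\setminus\{u,v\}\rangle$ holds. This gives (c) and the other half of (a). □

**Proof of Theorem 3.1:** By Lemma 6.2(a), $H_0$ is the underlying graph of $G$. No complex has degree above $|N|-2$, so it suffices to show by induction that round $l$ accepts exactly the complexes of $G$ of degree $l$. By the induction hypothesis, the arrows of $H_{l-1}$ are those of the complexes of degree less than $l$. In particular they are arrows of $G$. This and Lemma 6.2(b) show that every complex of degree $l$ is accepted.

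Conversely, an accepted path has $w_1\to w_2$ and $w_{l+1}\leftarrow w_{l+2}$ in $G$ by Lemma 6.2(c). By Lemma 6.1(a), it contains a complex of $G$. If this complex were a proper subpath, its degree would be less than $l$ and one of its arrows would be an edge of $w_2,\dots,w_{l+1}$. But those edges are lines in $H_{l-1}$. □

### 6.2 THE SECOND STAGE

**LEMMA 6.3** *Let $K$ be any CG equivalent to $G$, with level function $h$. In every state of the algorithm, $u\to v$ implies $h(u)<h(v)$, and $u\Rightarrow v$ implies $h(u)\le h(v)$. In particular, every arrow of the state is an arrow of $K$.*

**Proof:** We first prove the following claim.

(∗) *Let $w_1,\dots,w_k$ be a route along which $h$ is nondecreasing, with $h(w_1)<h(w_k)$. Let $w_k - z$ in $G_0$, where $z\ne w_1$ and $z$ is adjacent to none of $w_1,\dots,w_{k-1}$. Then $h(w_k)\le h(z)$.*

Suppose $h(z)<h(w_k)$, and let $i$ be the last index with $h(w_i)<h(w_k)$. The nodes $w_i$ and $z$ are not adjacent. They are distinct: this is assumed for $i=1$, and otherwise $w_i$ is adjacent to $w_{i-1}$ while $z$ is not. Take a shortest path from $w_i$ to $z$ with inner nodes among $w_{i+1},\dots,w_k$. Its inner nodes have level $h(w_k)$ and its ends are lower, so it is a complex of $K$. Its last inner node is adjacent to $z$ and must be $w_k$. Hence $z\to w_k$ in $G_0$, a contradiction.

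The lemma holds in the initial state, and we check that each principle preserves it. Note that every line of a state is a line of $G_0$.

For transitivity, apply (∗). Here $z\ne w_1$: if $k=2$, then $w_1\to w_2$ while $z - w_2$, and if $k>2$, then $w_1$ is adjacent to $w_2$ while $z$ is not.

For necessity, the feasible route gives $h(y)<h(x)$.

For the doublecycle principle, suppose $h(x)\le h(y)$. The two semislides give
$$h(r_0)<h(r_1)\le h(y),\qquad h(s_0)<h(s_1)\le\dots\le h(s_m)=h(r_1)\le h(y).$$
Then (∗), applied to the route $s_0,\dots,s_n,y$ and to $z=r_0$, gives $h(y)\le h(r_0)$, a contradiction. Hence $h(y)<h(x)$. □

**LEMMA 6.4** *Let $H$ be a final state and $a\to c$ a complex arrow of $G$. Then no descending route of $H$ leads from $c$ to $a$.*

**Proof:** Since $H$ is final, it contains every ban that transitivity can produce, and the hypotheses of the other two principles are never satisfied in $H$.

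Let $b$ be the other parent of a complex containing $a\to c$. Consider *all* complexes
$$a\to c_1 - \dots - c_p\leftarrow b \tag{1}$$
of $G$ with these two parents. Their arrows belong to $H$, and their lines are lines of $H$ by Lemma 6.3. By repeated transitivity, both $a,c_1,\dots,c_p$ and $b,c_p,\dots,c_1$ are feasible semislides.

Let $S$ be the set of nodes reachable by a feasible route from the region of some complex (1). Then $c\in S$. By Lemma 6.3, all nodes of $S$ have a higher level in $G$ than $a$, so $a\notin S$. An arrow of $H$ cannot lead out of $S$. It therefore suffices to prove that
$$x\in S\ \text{ and }\ x - y \text{ in } H\quad\text{imply}\quad y\in S .$$

Choose a complex (1) from whose region $x$ is reachable. It provides feasible semislides
$$\alpha:\ a,c_1,\dots,x\qquad\text{and}\qquad\beta:\ b,c_p,\dots,x,$$
all of whose nodes except $a$ and $b$ lie in $S$. No arrow of $H$ leads from $y$ to a node of $\alpha$ or $\beta$, since otherwise the **necessity** principle would apply to $x - y$.

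Suppose $y$ is not adjacent to $a$. Then the first node $w$ of $\alpha$ adjacent to $y$ lies in $S$. Either $w\to y$, or $w - y$ and the **transitivity** principle gives $w\Rightarrow y$. In both cases $y\in S$. If $y$ is not adjacent to $b$, use $\beta$ in the same way.

Suppose finally that $y$ is adjacent to both $a$ and $b$. If $a - y$ in $H$, the **doublecycle** principle would apply to $x - y$, with the semislides $\alpha$ and $b,c_p,\dots,c_1$ and with $n=0$. So $a\to y$ in $H$, and by symmetry $b\to y$. By Lemma 6.3 these are arrows of $G$. Thus $a\to y\leftarrow b$ is itself one of the complexes (1), and $y\in S$. □

**Proof of Theorem 4.1:** Let $H$ be a final state. Let $K$ be the CG with the same underlying graph and with level function
$$g(v)=|an_H(\{v\})| .$$
If $u - v$ or $u\to v$ in $H$, then $g(u)\le g(v)$. Hence every arrow of $K$ is an arrow of $H$, and so of $G$ by Lemma 6.3. For a complex arrow $a\to c$ of $G$, Lemma 6.4 gives $c\notin an_H(\{a\})$, so $g(a)<g(c)$ and $a\to c$ in $K$. By Lemma 6.1(b), $K$ is equivalent to $G$.

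By Lemma 6.3, every arrow of $H$ is an arrow of every member of the class, and $K$ is one of them. Thus the graph $H$ equals $K$, and it is the largest CG. □

### 6.3 THE NARROW PRINCIPLES

**Proof of Theorem 4.2:** Let $H$ be a final state for the narrow principles, and let $L$ be the largest CG, with level function $h$. Lemma 6.3 still applies, so all arrows of $H$ are arrows of $L$. Call an arrow of $L$ *missed* if it is a line in $H$. Complex arrows are never missed, and we must show that no arrow is.

Suppose otherwise, and choose a missed arrow whose head has the lowest possible level. Let $C$ be the set of nodes connected to this head by undirected paths of $L$. A *parent of $C$* is the tail of an arrow of $L$ into $C$. It is *good* if none of its arrows into $C$ is missed.

An *entry* is a chordless path $t,c_1,\dots,c_q$ with all $c_i\in C$ and $t\to c_1$ in $H$. By narrow transitivity, every entry is a feasible slide. A good parent has an entry to each node of $C$, namely a shortest path through $C$.

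*Step 1. If $t,c_1,\dots,c_q$ is an entry and $y\to c_q$ is missed, then for some $j$ the nodes $t,c_1,\dots,c_j,y$ form a chordless cycle with $c_j - y$ in $H$. Moreover, $t - y$ or $t\to y$ in $H$.*

We have $y\ne t$, because the only edge between $t$ and the nodes $c_i$ is an arrow of $H$. All edges between $y$ and $C$ point into $C$ in $L$. Suppose $y\to c_i$ in $H$ for some $i$. Take the last such $i$ and the next node $c_k$ adjacent to $y$. Then narrow necessity applies to the chordless cycle $y,c_i,\dots,c_k$, which is impossible. So all edges between $y$ and the nodes $c_i$ are lines in $H$.

Let $c_j$ be the first of these nodes adjacent to $y$. If $t$ and $y$ were not adjacent, $t,c_1,\dots,c_j,y$ would be a complex of $L$ with a missed arrow. So these nodes form a chordless cycle, and narrow necessity excludes $y\to t$ in $H$.

*Step 2. The parents $a,b$ of a complex with region in $C$ are good.*

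Let $B\subseteq C$ consist of the heads of missed arrows from $a$ or $b$ into $C$. It is disjoint from the region. Suppose $B\ne\emptyset$, and add to the region a shortest path within $C$ from the region to $B$. The resulting connected set $W$ meets $B$ in a single node $x$. By symmetry, let $a\to x$ be missed.

Then $b$ is not adjacent to $x$, since otherwise $a\to x\leftarrow b$ would be a complex. So all edges between $b$ and $W$ are arrows of $H$, and a shortest path from $b$ to $x$ through $W$ is an entry. By Step 1, $a$ and $b$ are adjacent, a contradiction.

Now choose a missed arrow $y\to x$ with $x\in C$ and with $h(y)$ as large as possible.

*Step 3. Every parent $t$ of $C$ satisfies $h(t)\le h(y)$. The inequality is strict if $t$ is a parent of a complex with region in $C$.*

A node $t$ violating either assertion is good, by the choice of $y$ or by Step 2. Apply Step 1 to an entry from $t$ to $x$. As $h(t)\ge h(y)$ excludes $t\to y$, we obtain a chordless cycle $t,c_1,\dots,c_j,y$ with $c_j - y - t$ in $H$.

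If $h(t)>h(y)$, then $y\to t$ is a missed arrow whose head is lower than $C$, contrary to the choice of $C$. Otherwise $t$ is a parent of a complex with region in $C$. The other parent $b$ is good by Step 2. It therefore has an entry to $x$, and is adjacent to $y$ by Step 1. The narrow doublecycle principle then applies to $c_j - y$, with the slide $t,c_1,\dots,c_j$, an entry from $b$ to $c_1$, and $n=0$. This is impossible in a final state.

To finish, lower the level of all nodes of $C$ to $h(y)$. By Step 3, the CG with this new level function differs from $L$ only in that the arrows into $C$ from level $h(y)$ become lines, and none of those is a complex arrow. By Lemma 6.1(b) it is equivalent to $L$. It lacks the arrow $y\to x$, which contradicts the definition of the largest CG. □
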